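\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\title{When Do Two Score Functions Order Probability Vectors Alike?\\ A Classification for Every Number of Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\spn}{span}

\begin{document}
\maketitle

\begin{abstract}
Average thresholded confidence estimates the accuracy of a classifier on unlabeled data by thresholding a score of its output probabilities. Only the ordering induced by the score matters. \citet{maaz2023} showed that six common scores induce the same ordering for two classes, and that two of them do so for any number of classes. We determine, for every number $k$ of classes, exactly when two $f$-divergences from the uniform vector induce the same ordering. No smoothness or strict convexity is assumed. For $k\ge4$ the generators must be affinely related, apart from an explicit freedom that arises when they are affine near zero, and this holds even without convexity. For $k=3$ there is exactly one further family of coincidences, parameterized by Weierstrass elliptic functions and their degenerations. As an application, we find all coincidences among $L^\alpha$ norms, R\'enyi entropies, and $L^q$ and Jensen--Shannon distances to the uniform vector.
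\end{abstract}

\section{Introduction}

A deployed classifier usually meets data that carry no labels and that differ from its training data. Unsupervised performance estimation asks how accurate the classifier is on such a target domain, given labels only on a source domain. The average thresholded confidence (ATC) method of \citet{garg2022} assigns a real score to each predicted probability vector, fits a threshold on the source, and reports the fraction of target points that score below it.

The user has to choose the score, and there are infinitely many reasonable candidates. Some of them look different but rank all probability vectors in the same way, and so always return the same estimate. To know what the choices really are, one has to know when this happens. This paper answers the question for sums of a convex function of the class probabilities, a class that contains the usual entropies and divergences up to a monotone transformation.

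\subsection{Related Literature}

The closest work is \citet{maaz2023}. They prove that ATC depends on the score only through its ordering. Their main theorem is that for two classes the $L^\infty$ and $L^2$ norms, negative entropy, and the $L^1$, $L^2$ and Jensen--Shannon distances to the uniform vector all induce one ordering. For more classes they prove that the two $L^2$ scores still agree, separate $L^2$ from $L^\infty$ by an example, and compare the scores experimentally for want of a general theorem. Binary coincidences of this kind are also familiar in active learning \citep{settles2009}. \citet{gorban2010} likewise identify divergences that have the same sublevel sets, such as R\'enyi, Tsallis and Cressie--Read divergences of matching order.

In utility theory, additive representations of an ordering on a product set are unique up to affine maps under mild conditions \citep{debreu1960}. \citet{chateauneuf1993} treat subsets of product sets, and \citet{qin2022} study additive representations on a simplex. Our result for four or more classes belongs to this tradition and uses its standard tool, Pexider's equation \citep{aczel1966}. Our concern there is to cover degenerate generators exactly, since affine uniqueness already fails for total variation.

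For three classes the problem is the functional equation
\[
\psi(x)+\psi(y)+\psi(z)=G\bigl(\varphi(x)+\varphi(y)+\varphi(z)\bigr),\qquad x+y+z=1,
\]
with $\varphi$, $\psi$ and $G$ all unknown. The case $G(t)=t^2$ goes back to an identity of Frobenius and Stickelberger. \citet{buchstaber1996} solved it in meromorphic functions, allowing a different function in each variable, and \citet{braden1998} solved the associated determinant equation for three times differentiable functions. Our proof also rests on the classical principle that a curve whose collinear triples obey an addition law is a cubic. This is found in the theory of webs \citep{graf1924,blaschke1938} and, for continuous curves, in \citet{elekes2013}. The curves that arise here may have jumps, constant stretches and straight pieces, so we prove the version we need in full.

\textbf{Our Contribution.}
We replace the lists of \citet{maaz2023} by necessary and sufficient conditions, valid for all convex generators. Theorem~\ref{thm:two} treats $k=2$ and is elementary. Theorem~\ref{thm:four} shows that for $k\ge4$ every coincidence comes from an affine relation. Theorem~\ref{thm:three}, the main result, shows that for $k=3$ every coincidence is either affine or elliptic, and that all of these occur. Corollary~\ref{cor:list} applies the theorems to the standard families of scores.

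\section{Theory}

\subsection{Background}

Fix $k\ge2$. Let $\Delta=\{p\in\R^k: p_i>0,\ \sum_i p_i=1\}$ be the set of possible softmax outputs, and let $\mathcal U_k=(1/k,\dots,1/k)$. A score function is a map $s:\Delta\to\R$.

ATC takes a finite source sample and a finite target sample of vectors in $\Delta$, together with a source error $\Gamma^s\in[0,1]$. Among the scores of the source vectors, it selects the smallest $t$ that minimizes
\[
\bigl|\Gamma^s-\mathbb P_{\mathrm{source}}[s(p)<t]\bigr|.
\]
Its estimate of the target error is $\mathbb P_{\mathrm{target}}[s(p)<t]$.

\subsection{Orderings}

\begin{definition}[\citealp{maaz2023}]
Scores $s,\hat s$ are \emph{order-isomorphic}, written $s\sim\hat s$, if $s(p)<s(q)\iff\hat s(p)<\hat s(q)$ for all $p,q\in\Delta$.
\end{definition}

The Ordering Lemma of \citet{maaz2023} says that order-isomorphic scores give the same ATC estimate on every input. The converse is also true, so classifying orderings is the same as classifying ATC estimators.

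\begin{lemma}\label{lem:order}
If $s\not\sim\hat s$, then on some input their ATC estimates are $0$ and $1$. If $s\sim\hat s$ and both are continuous, then $\hat s=G\circ s$ for a continuous, strictly increasing $G$ on the interval $s(\Delta)$.
\end{lemma}

\begin{proof}
If $s\not\sim\hat s$, then after possibly exchanging the scores there are $p,q$ with $s(q)<s(p)$ and $\hat s(q)\ge\hat s(p)$. Take the source sample $\{p\}$ and the target sample $\{q\}$. If $s\sim\hat s$, then $G(s(p))=\hat s(p)$ defines an increasing bijection between two intervals, and such a map is continuous.
\end{proof}

We will use the following standard fact several times.

\begin{lemma}[Pexider's equation]\label{lem:pexider}
Let $I,J$ be open intervals, and let $f,g,h$ be continuous with $h(x+y)=f(x)+g(y)$ on $I\times J$. Then $f$, $g$ and $h$ are affine on $I$, $J$ and $I+J$ respectively.
\end{lemma}

\begin{proof}
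Applying $\partial_x\partial_y$ in the sense of distributions gives $h''=0$ on $I+J$. Now fix one variable at a time.
\end{proof}

\subsection{Additive Score Functions}

A \emph{generator} is a continuous function $\varphi:(0,1)\to\R$. Its score is
\[
s_\varphi(p)=\sum_{i=1}^k\varphi(p_i).
\]
Up to additive constants, the scores with convex generators are exactly the $f$-divergences $D_f(p\,\|\,\mathcal U_k)$, through $\varphi(x)=f(kx)/k$. Every score considered by \citet{maaz2023}, except the $L^\infty$ norm, is an increasing function of one of these. Adding an affine function to $\varphi$ changes $s_\varphi$ only by a constant.

If two generators extend continuously to $[0,1]$, the function $G$ of Lemma~\ref{lem:order} extends to a continuous, strictly increasing function on the closure of its domain. Our results therefore apply unchanged to the closed simplex.

Two relations between generators will appear. Put
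\[
\tau(\varphi)=\sup\{t\in[0,1]:\varphi\text{ is affine on }(0,t)\}.
\]
This is $0$ for strictly convex $\varphi$, and $1/k$ for the $L^1$ distance to $\mathcal U_k$.

\begin{definition}
Generators $\varphi,\psi$ are \emph{affinely related} if $\tau(\varphi)=\tau(\psi)=:\tau$ and, for some $a>0$, the function $\psi-a\varphi$ is affine on $(0,1-\tau)$.
\end{definition}

When $\tau=0$, this says that $\psi(x)=a\varphi(x)+bx+c$ on $(0,1)$.

For real $g_2,g_3$, let $\wp(x)=x^{-2}+O(x^2)$ be the Weierstrass function, the even meromorphic solution of $\wp'^2=4\wp^3-g_2\wp-g_3$ with a pole at $0$. We allow $g_2^3=27g_3^2$. In that case $\wp$ is $x^{-2}$ if $g_2=g_3=0$, and otherwise has the form $\lambda^2/3+\lambda^2/\sinh^2(\lambda x)$ with $\lambda$ real or imaginary. In particular, $\wp$ has a nonzero complex period unless it equals $x^{-2}$. For functions $f,g$, write
\[
D[f,g](x,y,z)=\det\begin{pmatrix}1&f(x)&g(x)\\1&f(y)&g(y)\\1&f(z)&g(z)\end{pmatrix}.
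\]
The addition theorem \citep[\S20.3]{whittaker1927} states that
\begin{equation}\label{eq:addition}
D[\wp,\wp'](x,y,z)=0\qquad\text{when }x+y+z=0.
\end{equation}
It persists in the degenerate cases, since the Laurent coefficients of $\wp$ are polynomials in $g_2,g_3$.

\begin{definition}
Convex generators $\varphi,\psi$ form an \emph{elliptic pair} if there are real $g_2,g_3$ and a basis $\ell_0,\ell_1,\ell_2$ of the real vector space $\spn\{1,\wp,\wp'\}$ such that
\begin{equation}\label{eq:elliptic}
\varphi'(\tfrac13+x)=\frac{\ell_1(x)}{\ell_0(x)},\qquad
\psi'(\tfrac13+x)=\frac{\ell_2(x)}{\ell_0(x)}\qquad(-\tfrac13<x<\tfrac23).
\end{equation}
The quotients are read as meromorphic functions and must have no poles in this interval.
\end{definition}

\begin{lemma}\label{lem:tau}
Let $k\ge3$. If $s_\varphi\sim s_\psi$, then $\tau(\varphi)=\tau(\psi)$.
\end{lemma}

\begin{proof}
Suppose $\varphi$ is affine on $(0,t)$, and let $x,y>0$ with $x+y<t$. Replacing two coordinates $x,y$ of a probability vector by their mean preserves $s_\varphi$, and hence $s_\psi$. Thus $\psi(x)+\psi(y)=2\psi(\frac{x+y}2)$. Lemma~\ref{lem:pexider} on $(0,\varepsilon)\times(0,t-\varepsilon)$, with $\varepsilon\to0$, shows that $\psi$ is affine on $(0,t)$. The roles of $\varphi$ and $\psi$ are symmetric.
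\end{proof}

\begin{lemma}\label{lem:suff}
Let $k\ge3$, and let $\varphi,\psi$ be affinely related. If $\tau=0$, or if both are convex, then $s_\varphi\sim s_\psi$.
\end{lemma}

\begin{proof}
The cases $\tau=0$ and $\tau=1$ are immediate. Otherwise, subtract affine functions so that both generators vanish on $(0,\tau]$. By convexity both are strictly increasing on $[\tau,1)$, and $\psi=a\varphi$ on $(0,1-\tau]$. If $\tau\ge1/2$, the scores are $\varphi(\max_i p_i)$ and $\psi(\max_i p_i)$, and we are done.

Let $\tau<1/2$ and $H=\{p:\max_i p_i\ge1-\tau\}$. On $H$ the scores are again $\varphi(\max_i p_i)$ and $\psi(\max_i p_i)$. Off $H$ we have $s_\psi=as_\varphi$. It remains to show that both scores rank $H$ strictly above its complement.

For $p\notin H$ we have $\sum_i(p_i-\tau)_+<1-2\tau$. This follows from $p\notin H$ if at most one coordinate exceeds $\tau$, and from $\sum_i p_i=1$ and $k\ge3$ otherwise. The function $t\mapsto\varphi(\tau+t)$ is convex and vanishes at $0$, so it is superadditive. Hence
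\[
s_\varphi(p)\le\varphi\Bigl(\tau+\sum_i(p_i-\tau)_+\Bigr)<\varphi(1-\tau)=\min_H s_\varphi .
\]
The same holds for $\psi$.
\end{proof}

\subsection{The Case of Two Classes}

\begin{theorem}\label{thm:two}
Let $k=2$ and let $\varphi,\psi$ be convex. Then $s_\varphi\sim s_\psi$ if and only if $\varphi$ and $\psi$ are affine on the same open intervals centered at $1/2$. Moreover, $s_\varphi$ is order-isomorphic to the $L^\infty$ norm if and only if $\varphi$ is affine on no such interval.
\end{theorem}

\begin{proof}
Put $w=\max_i p_i-1/2$. Then $s_\varphi(p)=\varphi(\frac12+w)+\varphi(\frac12-w)$, which is an even convex function of $w$. For $w\ge0$ it is constant up to some $w_0\in[0,1/2]$ and strictly increasing afterwards. The ordering determines $w_0$ and is determined by it. By the equality case of Jensen's inequality, $w_0$ is the radius of the largest interval centered at $1/2$ on which $\varphi$ is affine.
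\end{proof}

Taking the generators $x^2$, $|x-\frac12|$, $(x-\frac12)^2$, $x\log x$ and $x\log x-(x+\frac12)\log(x+\frac12)$ recovers Theorem~1 of \citet{maaz2023}.

\subsection{The Case of Four or More Classes}

With four classes, probability can be moved within two disjoint pairs of classes independently. This is enough to force an affine relation.

\begin{theorem}\label{thm:four}
Let $k\ge4$ and let $\varphi,\psi$ be any generators. If $s_\varphi\sim s_\psi$, then $\varphi$ and $\psi$ are affinely related. The converse holds if both are convex or if $\tau(\varphi)=0$.
\end{theorem}

\begin{proof}
The converse is Lemma~\ref{lem:suff}. Suppose $s_\psi=G\circ s_\varphi$ as in Lemma~\ref{lem:order}. By Lemma~\ref{lem:tau} the generators have the same $\tau$. If $\tau\ge1/2$, both are affine on $(0,1-\tau)$ and we are done. Assume $\tau<1/2$.

For $0<x<m<1$, put $A_m(x)=\varphi(x)+\varphi(m-x)$. Let $N$ be the set of $m\in(\tau,1)$ for which $A_m$ is constant. We claim that $N$ is countable. If $m$ and $m+\delta$ belong to $N$, with $\delta>0$, then
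\[
\varphi(y+\delta)-\varphi(y)=A_{m+\delta}(m-y)-A_m(m-y)
\]
is constant for $y\in(0,m)$. If this held for arbitrarily small $\delta$, the distributional derivative of $\varphi$ would be constant on $(0,m)$, contrary to $m>\tau$. So every point of $N$ is isolated from the right, which proves the claim.

Fix $m\in(\tau,1-\tau)$ with $m\notin N$ and $1-m\notin N$. For positive $q=(q_3,\dots,q_k)$ with sum $1-m$, put $B(q)=\sum_{i\ge3}\varphi(q_i)$. This function is not constant. For $k=4$, this is the condition $1-m\notin N$. For $k>4$, vary $q_3,q_4$ with their sum fixed in $(\tau,1-m)\setminus N$. The ranges $I$ of $A_m$ and $J$ of $B$ are therefore nondegenerate intervals.

The quantity $G(A_m(x)+B(q))=s_\psi(x,m-x,q)$ is a function of $x$ plus a function of $q$. Fixing $\alpha_0\in I$ and $\beta_0\in J$, we get
\[
G(\alpha+\beta)=G(\alpha+\beta_0)+G(\alpha_0+\beta)-G(\alpha_0+\beta_0)\qquad(\alpha\in I,\ \beta\in J).
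\]
By Lemma~\ref{lem:pexider}, $G$ is affine on the interior of $I+J$, with some slope $a>0$.

Put $h=\psi-a\varphi$, and choose $q$ with $B(q)$ interior to $J$. For every $x\in(0,m)$, the value of $s_\varphi$ at $p=(x,m-x,q)$ is interior to $I+J$. Hence $s_h$ is constant on a neighborhood of $p$ in $\Delta$. Vary the first two coordinates freely and compensate in the third. Lemma~\ref{lem:pexider} then shows that $h$ is affine near $x$. Thus $h$ is affine on $(0,m)$.

Since $\varphi$ is not affine on $(0,m)$ for any $m>\tau$, the number $a$ does not depend on $m$. Let $m$ increase to $1-\tau$ through admissible values.
\end{proof}

\begin{remark}
The interval $(0,1-\tau)$ cannot be enlarged. By Lemma~\ref{lem:suff}, any convex function that agrees with $|x-1/k|$ on $(0,1-1/k)$ induces the total variation ordering.

The theorem also settles the remaining case, that of nonconvex generators with $\tau>0$. Normalize both to vanish on $(0,\tau)$, so that $\psi=a\varphi$ on $(0,1-\tau)$ is necessary. Given this, $s_\varphi\sim s_\psi$ exactly when some strictly increasing $G$ on $s_\varphi(\Delta)$ satisfies $\psi(x)=G(\varphi(x))$ for $x\ge1-\tau$ and $G(t)=at$ on $s_\varphi(\{\max_i p_i<1-\tau\})$. The reason is that $s_\varphi(p)=\varphi(p_i)$ and $s_\psi(p)=\psi(p_i)$ whenever $p_i\ge1-\tau$.
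\end{remark}

\subsection{The Case of Three Classes}

Theorem~\ref{thm:four} is false for $k=3$. If $x+y+z=0$, then
\begin{equation}\label{eq:quartic}
x^4+y^4+z^4=\tfrac12(x^2+y^2+z^2)^2,
\end{equation}
so the $L^4$ and $L^2$ distances to $\mathcal U_3$ are order-isomorphic. Their generators form an elliptic pair, with $\wp=x^{-2}$ and $\ell_0=x^{-3}$. The next theorem finds all such exceptions.

\begin{theorem}\label{thm:three}
Let $k=3$ and let $\varphi,\psi$ be convex. Then $s_\varphi\sim s_\psi$ if and only if $\varphi$ and $\psi$ are affinely related or form an elliptic pair.
\end{theorem}

The two alternatives exclude each other, because for an elliptic pair the functions $1,\varphi',\psi'$ are analytic and linearly independent. We prove the theorem in three lemmas, starting with sufficiency. Throughout, $k=3$, $u=\varphi'$ and $v=\psi'$.

\begin{lemma}\label{lem:flow}
If $\varphi,\psi$ form an elliptic pair, then $s_\varphi\sim s_\psi$.
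\end{lemma}

\begin{proof}
The functions $u,v$ are analytic, nondecreasing and nonconstant, so they are strictly increasing. By \eqref{eq:addition} and \eqref{eq:elliptic}, $D[u,v]=0$ on $\Delta$. Consider the flow on $\Delta$ given by
\[
\dot x=u(y)-u(z),\qquad \dot y=u(z)-u(x),\qquad \dot z=u(x)-u(y).
\]
Along it, the derivative of $s_\varphi$ is identically zero, and that of $s_\psi$ is $\pm D[u,v]=0$.

Start at a point with $x_0\ge y_0>z_0$. As long as $y>z$, the coordinate $x$ increases. Hence $z<1/3<x_0\le x$ and $\dot y\le u(1/3)-u(x_0)<0$. It follows that $y\le x$ and $\dot z\ge0$. The trajectory thus stays in the compact set where all coordinates are at least $z_0$, and it reaches $y=z$ in finite time.

By symmetry, every $p\in\Delta$ therefore has the same pair of scores as some point $(x,\frac{1-x}2,\frac{1-x}2)$ with $x\ge1/3$. On this segment both scores are strictly increasing in $x$.
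\end{proof}

For necessity, assume that $\varphi,\psi$ are convex and $s_\varphi\sim s_\psi$. They have the same $\tau$ by Lemma~\ref{lem:tau}, and they are affinely related if $\tau\ge1/2$. So we also assume $\tau<1/2$ in the next two lemmas.

Let $E\subseteq(0,1)$ be the set where both generators are differentiable. Its complement is countable. The curve $\gamma=(u,v):E\to\R^2$ is continuous on $E$ and nondecreasing in each coordinate. At a point of $\Delta$ with all coordinates in $E$, the differentials of the two scores on $\Delta$ are linearly dependent. Otherwise some direction would increase one score and decrease the other. Hence $D[u,v]=0$ there, that is,
\begin{equation}\label{eq:collinear}
\gamma(x),\ \gamma(y),\ \gamma(z)\text{ are collinear whenever }x,y,z\in E\text{ and }x+y+z=1.
\end{equation}

Statements about $\gamma$ on an interval refer to the points of $E$ in that interval. Call a nonempty open interval \emph{straight} if $\gamma$ maps it into a line. Let $S$ be the set of points of $(0,1)$ that have no neighborhood on which $\gamma$ is constant. Then $S$ is closed in $(0,1)$, its complement lies in $E$, and $\inf S=\tau$. By monotonicity,
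\begin{equation}\label{eq:distinct}
\gamma(x)\ne\gamma(y)\quad\text{if $x,y\in E$ and a point of $S$ lies strictly between them.}
\end{equation}

\begin{lemma}\label{lem:straight}
If some subinterval of $(0,1/2)$ is straight, then $\varphi$ and $\psi$ are affinely related.
\end{lemma}

\begin{proof}
\emph{Step 1: some $c\in S\cap(0,1/2)$ has a straight neighborhood.}
This is clear if the given interval meets $S$. Otherwise it lies in a component $(\alpha,\beta)$ of $(0,1)\setminus S$, with $\alpha<1/2$, on which $\gamma$ has a constant value $P$. For $y\in E\setminus[\alpha,\beta]$, let $L(y)$ be the line through $P$ and $\gamma(y)$. These two points are distinct by \eqref{eq:distinct}.

Call $z\in E\setminus[\alpha,\beta]$ a \emph{partner} of $y\in(0,1)\setminus[\alpha,\beta]$ if
\[
1-y-\beta<z<1-y-\alpha.
\]
In that case \eqref{eq:collinear} gives $L(y')=L(z)$ for all $y'\in E$ near $y$. So $L$ is constant on any interval all of whose points have partners.

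If $\alpha=0$, then $\beta=\tau$ and every $y\in(\tau,1-\tau)$ has a partner. Take $c=\tau$. If $\alpha>0$, take $c=\alpha$. Then every $y$ slightly below $\alpha$ has a partner: there is one above $\beta$ if $1-2\alpha\ge\beta$, and one in $(0,\alpha)$ if $0<1-2\alpha<\beta$. In each case $\gamma$ equals $P$ on one side of $c$ and lies on a line through $P$ on the other.

\emph{Step 2: if $c\in S\cap(0,1/2)$ and $\gamma$ maps a neighborhood of $c$ into a line $L$, then it maps $(0,1-c)$ into $L$.}

Suppose first that $c$ is not isolated in $S$. Let $Z$ be the open set of points having a neighborhood that $\gamma$ maps into $L$. We claim that
\begin{equation}\label{eq:reflect}
d\in Z\cap S,\quad x\in Z,\quad d+x<1\quad\Longrightarrow\quad 1-d-x\in Z.
\end{equation}
Let $z\in E$ be close to $1-d-x$. Choose $y_-<d<y_+$ close to $d$ so that $y_\pm$ and $x_\pm=1-z-y_\pm$ all lie in $E\cap Z$. If $\gamma(x_\pm)=\gamma(y_\pm)$ for both signs, then coordinatewise
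\[
\gamma(y_+)=\gamma(x_+)\le\gamma(x_-)=\gamma(y_-)\le\gamma(y_+),
\]
contrary to \eqref{eq:distinct}. So one of the two pairs spans $L$, and \eqref{eq:collinear} gives $\gamma(z)\in L$. This proves \eqref{eq:reflect}.

Given $w\in(0,1-c)$, take a compact interval $K\subset(0,1-c)$ with $w$ and $c$ in its interior. Choose $d\in Z\cap S$ with $\delta=|d-c|>0$ sufficiently small. Applying \eqref{eq:reflect} with $c$ and with $d$, in either order, shows that $x\in Z\cap K$ implies $x\pm\delta\in Z$. Some point of $w+\delta\mathbb Z$ is within $\delta$ of $c$ and so lies in $Z\cap K$. Stepping from it to $w$ gives $w\in Z$.

Suppose next that $c$ is isolated in $S$. Then $\gamma$ has distinct constant values $P_-,P_+\in L$ immediately to the left and right of $c$. Let $x,z\in E$ with $x+z=1-c$. Taking limits in \eqref{eq:collinear} shows that $\gamma(x),\gamma(z)$ are collinear with $P_-$ and also with $P_+$. So they are equal or both lie on $L$.

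Let $F=(f_-,f_+)$ be the largest open subinterval of $(0,1-c)$, centered at $(1-c)/2$, on which $\gamma$ is constant. If there is none, put $f_-=f_+=(1-c)/2$. By monotonicity and continuity on $E$, the curve maps $(0,f_-)$ and $(f_+,1-c)$ into $L$. It remains to show that the value $P$ of $\gamma$ on a nonempty $F$ lies on $L$. Since $c\in(0,1-c)\setminus F$, we have $f_->0$ and $f_+<1-c$.
\begin{itemize}
\item If $c\le f_-$, take $x\in F$ close to $f_-$ and $z\in E$ slightly above $f_+$. Then $y=1-x-z$ is slightly below $c$.
\item If $c\ge f_+$, take $x\in F$ close to $f_+$ and $z\in E$ slightly below $f_-$. Then $y=1-x-z$ is slightly above $c$.
\end{itemize}
In both cases $c$ lies strictly between $y$ and $z$. So $\gamma(y),\gamma(z)$ are distinct points of $L$, and $P\in L$ by \eqref{eq:collinear}.

\emph{Step 3: conclusion.}
By Steps 1 and 2, $\gamma$ maps some interval $(0,1-c)$ with $c<1/2$ into a line $L$. Apply Step 2 again, at $\tau$ if $\tau>0$, and at points of $S$ tending to $0$ if $\tau=0$. It follows that $\gamma$ maps $(0,1-\tau)$ into $L$. On this interval $u$ and $v$ are nondecreasing, and neither is constant because $\tau<1-\tau$. So $L$ has a finite positive slope $a$, and $\psi-a\varphi$ is affine on $(0,1-\tau)$.
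\end{proof}

\begin{lemma}\label{lem:curved}
If no subinterval of $(0,1/2)$ is straight, then $\varphi,\psi$ form an elliptic pair.
\end{lemma}

\begin{proof}
Here $S\supseteq(0,1/2)$, so $\gamma(x)\ne\gamma(y)$ for distinct $x,y\in E$ with $x+y<1$.

\emph{Step 1: $\gamma$ is smooth.}
Extend $\gamma$ to $(0,1)$ by using right derivatives. Being monotone, it is differentiable almost everywhere. Fix $z_0\in(0,1)$ and put $\mu=(1-z_0)/2$. For small $\varepsilon>0$ and almost every $x\in(\mu-\varepsilon,\mu)$, the curve is differentiable at both $x$ and $1-z_0-x$. Consider the lines through $\gamma(x)$ and $\gamma(1-z_0-x)$ for these $x$. They do not all coincide, since $(\mu-\varepsilon,\mu)$ is not straight. Choose $x_1,x_2$ that give different lines. Both lines contain the right limit $\gamma(z_0+)$, by \eqref{eq:collinear}, so they are not parallel.

For $z$ near $z_0$ and outside a countable set, \eqref{eq:collinear} identifies $\gamma(z)$ as the intersection of the lines through $\gamma(x_j)$ and $\gamma(1-z-x_j)$, $j=1,2$. Thus
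\begin{equation}\label{eq:intersect}
\gamma(z)=R\bigl(\gamma(1-z-x_1),\,\gamma(1-z-x_2)\bigr),
\end{equation}
where $R$ is a rational map that is regular at the point corresponding to $z=z_0$. The right side is continuous at $z_0$, so the one-sided limits of $\gamma$ at $z_0$ agree. As $z_0$ was arbitrary, $E=(0,1)$. Hence \eqref{eq:intersect} holds for all $z$ near $z_0$, and $\gamma$ is differentiable at $z_0$. So $\gamma$ is differentiable everywhere.

Write $[\cdot,\cdot]$ for the determinant of two plane vectors. Differentiating $D[u,v](x,y,z)=0$ with $y$ held fixed gives
\begin{equation}\label{eq:diff}
[\gamma'(z),\gamma(x)-\gamma(y)]=[\gamma'(x),\gamma(y)-\gamma(z)]\qquad(x+y+z=1).
\end{equation}
Take $x=x_j$ and $y=1-z-x_j$ for $j=1,2$. For $z$ near $z_0$ this is a nonsingular linear system for $\gamma'(z)$. Its coefficients are as smooth in $z$ as $\gamma$ is. So $\gamma\in C^n$ implies $\gamma'\in C^n$ for every $n\ge0$, and $\gamma\in C^\infty$.

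We also have $\gamma'(1/3)\ne0$. Otherwise \eqref{eq:diff} and \eqref{eq:collinear}, with $z=1/3$, would make $\gamma'(x)$ parallel to the nonzero vector $\gamma(x)-\gamma(1/3)$ for all $x\in(1/3,1/2)$. That interval would then be straight.

\emph{Step 2: normal form at the uniform vector.}
In this step and the next, variables are measured from $1/3$, so the constraint is $x+y+z=0$. Invertible affine changes of coordinates in the plane preserve \eqref{eq:collinear} and \eqref{eq:diff}. After such a change we may write
\[
\gamma(\tfrac13+x)=(A(x),B(x)),\qquad A(x)=O(x^2),\quad B(x)=x+O(x^2).
\]
The function $r=A/B$ is smooth near $0$. By \eqref{eq:collinear} at $(x,-x,0)$, it is even. At the same triple, \eqref{eq:diff} reads
\[
A(-x)-A(x)=A'(x)B(-x)-B'(x)A(-x).
\]
Substituting $A=rB$ gives
\begin{equation}\label{eq:r}
r'(x)=r(x)\left(\frac1{B(x)}-\frac1{B(-x)}\right).
\end{equation}
The bracket is $2/x$ plus a smooth odd function. Hence $r(x)=\kappa x^2\exp\omega(x)$, with $\omega$ smooth and even and $\omega(0)=0$. We have $\kappa\ne0$, since otherwise $A$ would vanish near $0$ and give a straight interval. Rescale $A$ so that $\kappa=1$.

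For small $x\ne0$, put $X=B/A=1/r$ and $Y=1/A$. Then $X$ is $x^{-2}$ plus a smooth even function, and \eqref{eq:r} becomes $X'(x)=Y(-x)-Y(x)$. So
\[
Y=Y_0-X'/2,\qquad\text{with $Y_0$ even.}
\]
Dividing each row of $D[A,B]$ by its value of $A$ shows that $D[X,Y]=0$ for small nonzero $x,y,z$ with sum $0$. Negating all three variables gives $D[X,Y_0+X'/2]=0$. Therefore
\begin{equation}\label{eq:split}
D[X,Y_0]=0\qquad\text{and}\qquad D[X,X']=0.
\end{equation}

\emph{Step 3: solving \eqref{eq:split}.}
Choose a small $\varepsilon$ such that $X'<0$ on $(0,\varepsilon)$, and let $Q=(X,Y_0)$. Since $Q$ is even, the first equation says that $Q(\delta)$, $Q(n\delta)$ and $Q((n+1)\delta)$ are collinear. By induction, the distinct points $Q(n\delta)$ with $0<n\delta<\varepsilon$ lie on one line. For $\delta=2^{-j}\varepsilon$ with $j\ge2$, it is the line through $Q(\varepsilon/4)$ and $Q(\varepsilon/2)$. By continuity, $Y_0\in\spn\{1,X\}$ near $0$.

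The second equation is the one studied by \citet{braden1998}, and the pole of $X$ makes it easy to solve here. Subtract a constant from $X$ to obtain $T=x^{-2}+O(x^2)$. Then $D[T,T']=0$, which can be written as
\[
\bigl(T'(x)-T'(y)\bigr)\Bigl(T(z)-\tfrac{T(x)+T(y)}2\Bigr)
=\bigl(T(x)-T(y)\bigr)\Bigl(T'(z)-\tfrac{T'(x)+T'(y)}2\Bigr).
\]
Fix a small $t>0$, put $(x,y,z)=(t-w,-t-w,2w)$, and let $w\to0$. With $T$ and its derivatives evaluated at $t$, we get
\[
\bigl(2T'+w^2T'''+O(w^4)\bigr)\Bigl(\frac1{4w^2}-T+O(w^2)\Bigr)
=\Bigl(2wT'+\frac{w^3}3T'''+O(w^5)\Bigr)\Bigl(\frac1{4w^3}+O(w)\Bigr).
\]
The constant terms give $T'''/4-2TT'=T'''/12$, that is, $T'''=12TT'$. Integrating twice gives $T'^2=4T^3-g_2T-g_3$ for real constants $g_2,g_3$. Since $T$ decreases from $+\infty$,
\[
t=\int_{T(t)}^\infty\frac{d\xi}{\sqrt{4\xi^3-g_2\xi-g_3}}
\]
for small $t>0$. The function $\wp$ satisfies the same relation, so $T=\wp$ near $0$.

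Consequently $\spn\{1,A,B\}=A\cdot\spn\{Y,1,X\}=A\cdot\spn\{1,\wp,\wp'\}$. The functions $1$, $u(\frac13+x)$ and $v(\frac13+x)$ are a basis of this space. Dividing them by $A$ gives a basis $\ell_0,\ell_1,\ell_2$ of $\spn\{1,\wp,\wp'\}$ for which \eqref{eq:elliptic} holds near $x=0$.

\emph{Step 4: continuation.}
Return to the original variable. By Step 3, $\gamma$ is real analytic near $1/3$. In \eqref{eq:intersect}, the points $x_1,x_2$ can be taken arbitrarily close to $(1-z_0)/2$. So analyticity near $(1-z_0)/2$ implies analyticity near $z_0$. The iterates of $z\mapsto(1-z)/2$ converge to $1/3$, and hence $\gamma$ is analytic on $(0,1)$. By the identity theorem, \eqref{eq:elliptic} holds on the whole interval.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Sufficiency follows from Lemmas~\ref{lem:suff} and~\ref{lem:flow}. Necessity was noted above for $\tau\ge1/2$, and follows from Lemmas~\ref{lem:straight} and~\ref{lem:curved} for $\tau<1/2$.
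\end{proof}

\begin{remark}
Every real $\wp$ occurs, up to rescaling. The functions $U=-2\wp/\wp'$ and $V=-2(\wp+1)/\wp'$ are analytic at $0$ with derivative $1$. For small $\lambda>0$, both $U(\lambda x)$ and $V(\lambda x)$ are therefore analytic and increasing on $[-\frac13,\frac23]$. Their antiderivatives, shifted by $1/3$, form an elliptic pair for the Weierstrass function $\lambda^2\wp(\lambda x)$.
\end{remark}

\section{Application to Standard Scores}

Consider the following scores, where $\xi\in(0,1)$ denotes a single class probability.
\begin{itemize}
\item The $L^\infty$ norm.
\item The \emph{power score} of order $\alpha\in\R$, with $\varphi''(\xi)=\xi^{\alpha-2}$. It is order-isomorphic to the $L^\alpha$ norm for $\alpha>1$, and to the negative R\'enyi and Tsallis entropies of order $\alpha>0$. The orders $1$, $1/2$ and $0$ give negative entropy, the Hellinger distance to $\mathcal U_k$, and the reverse Kullback--Leibler divergence.
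\item The $L^q$ distance to $\mathcal U_k$ for $1\le q<\infty$, with $\varphi(\xi)=|\xi-1/k|^q$.
\item The Jensen--Shannon distance to $\mathcal U_k$, with $\varphi(\xi)=\xi\log\xi-(\xi+1/k)\log(\xi+1/k)$.
\end{itemize}

\begin{corollary}\label{cor:list}
For $k=2$, all these scores are order-isomorphic. For $k\ge3$, the only order-isomorphisms between different members of the list are the following:
\begin{enumerate}
\item for every $k$, the $L^2$ norm ($\alpha=2$) and the $L^2$ distance to $\mathcal U_k$;
\item for $k=3$, either of these and the $L^4$ distance to $\mathcal U_3$.
\end{enumerate}
Moreover, for $k\ge3$ the $L^\infty$ norm is not order-isomorphic to $s_\varphi$ for any generator $\varphi$.
\end{corollary}

\begin{proof}
The case $k=2$ is Theorem~\ref{thm:two}. Let $k\ge3$, and suppose $s_\varphi$ is order-isomorphic to the $L^\infty$ norm. If $x+y<1/2$, complete $x,y$ to a probability vector with a coordinate above $1/2$. Averaging $x$ and $y$ preserves the maximum, so $\varphi(x)+\varphi(y)=2\varphi(\frac{x+y}2)$. As in Lemma~\ref{lem:tau}, $\varphi$ is affine on $(0,1/2)$. Then $s_\varphi$ is constant on $\{\max_i p_i<1/2\}$ while the $L^\infty$ norm is not, a contradiction.

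The $L^1$ distance has $\tau=1/k$, and all the other listed generators have $\tau=0$. So Lemma~\ref{lem:tau} separates it from the rest. The remaining second derivatives are positive multiples of
\[
\xi^{\alpha-2},\qquad|\xi-1/k|^{q-2},\qquad\frac1{\xi(\xi+1/k)}.
\]
Two different members are proportional only when $\alpha=q=2$. This determines the affinely related pairs and, by Theorem~\ref{thm:four}, settles $k\ge4$.

For $k=3$ it remains to find the elliptic pairs. Their derivatives $u,v$ extend meromorphically to $\mathbb C$. This excludes Jensen--Shannon, and leaves only integers $\alpha\ne1$ and even integers $q$. So, up to scaling and additive constants, $u$ and $v$ are among the Laurent polynomials $\xi^{\alpha-1}$ and $(\xi-\frac13)^{q-1}$. These have no nonzero period, so $\wp(x)=x^{-2}$. Multiplying the $\ell_i$ by $x^3$, where $x=\xi-\frac13$, we find a polynomial $w\in W$ such that
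\[
w\cdot\spn\{1,u,v\}=W,\qquad W:=\spn\{1,x,x^3\}=\spn\{1,\xi,\xi^3-\xi^2\}.
\]
Since $1\in W$, the polynomial $w$ is invertible among Laurent polynomials in $\xi$. It is thus a monomial in $W$, so a multiple of $1$ or of $\xi$.

If $w=\xi$, then $\spn\{1,u,v\}=\spn\{\xi^{-1},1,\xi^2-\xi\}$. This contains only one of the listed derivatives, that of $\alpha=0$, and so gives no pair. If $w=1$, the listed derivatives in $W$ are those of $\alpha=2$, $q=2$ and $q=4$. These scores are order-isomorphic by \eqref{eq:quartic}.
\end{proof}

\begin{remark}
The case $w=\xi$ does give an elliptic pair with one member outside the list. Take the convex generators $\varphi=-\log\xi$ and $\psi=-\log\xi+\xi^3/3-\xi^2/2$. For $k=3$ they satisfy $s_\psi=s_\varphi+\exp(-s_\varphi)-1/6$.
\end{remark}

\section{Discussion and Conclusion}

Theorems~\ref{thm:two}--\ref{thm:three} determine when two $f$-divergences from the uniform vector define the same ATC estimator. With two classes, the ordering retains a single number about the generator. With four or more, it determines the generator on $(0,1-\tau)$ up to affine changes. With three, the same is true except for the elliptic pairs.

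For a practitioner with more than two classes, Corollary~\ref{cor:list} lists the only standard scores that are redundant. Any other two of them give estimates $0$ and $1$ on some input, by Lemma~\ref{lem:order}. This is a worst-case statement, and it is compatible with the small differences that \citet{maaz2023} report on text data. It does not say which score is the most accurate.

Two questions remain. Our three-class proof uses convexity, both to differentiate the generators and to handle their affine pieces, and we do not have a classification of all continuous generators for $k=3$. It would also be useful to have a stable version of the theorems, describing scores that disagree on only a small fraction of pairs of probability vectors.

\begin{thebibliography}{99}

\bibitem[Acz\'el(1966)]{aczel1966}
J.~Acz\'el. \emph{Lectures on Functional Equations and Their Applications}. Academic Press, 1966.

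\bibitem[Blaschke and Bol(1938)]{blaschke1938}
W.~Blaschke and G.~Bol. \emph{Geometrie der Gewebe}. Springer, 1938.

\bibitem[Braden and Byatt-Smith(1998)]{braden1998}
H.~W. Braden and J.~G.~B. Byatt-Smith. On a functional differential equation of determinantal type. arXiv:math/9804082, 1998.

\bibitem[Buchstaber and Perelomov(1996)]{buchstaber1996}
V.~M. Buchstaber and A.~M. Perelomov. On the functional equation related to the quantum three-body problem. \emph{Amer. Math. Soc. Transl. Ser. 2}, 175:15--34, 1996. arXiv:math-ph/0205032.

\bibitem[Chateauneuf and Wakker(1993)]{chateauneuf1993}
A.~Chateauneuf and P.~Wakker. From local to global additive representation. \emph{Journal of Mathematical Economics}, 22(6):523--545, 1993.

\bibitem[Debreu(1960)]{debreu1960}
G.~Debreu. Topological methods in cardinal utility theory. In \emph{Mathematical Methods in the Social Sciences}, pages 16--26. Stanford University Press, 1960.

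\bibitem[Elekes and Szab\'o(2013)]{elekes2013}
G.~Elekes and E.~Szab\'o. On triple lines and cubic curves: the orchard problem revisited. arXiv:1302.5777, 2013.

\bibitem[Garg et~al.(2022)]{garg2022}
S.~Garg, S.~Balakrishnan, Z.~C. Lipton, B.~Neyshabur, and H.~Sedghi. Leveraging unlabeled data to predict out-of-distribution performance. In \emph{International Conference on Learning Representations}, 2022.

\bibitem[Gorban et~al.(2010)]{gorban2010}
A.~N. Gorban, P.~A. Gorban, and G.~Judge. Entropy: the Markov ordering approach. \emph{Entropy}, 12, 2010. arXiv:1003.1377.

\bibitem[Graf and Sauer(1924)]{graf1924}
H.~Graf and R.~Sauer. \"Uber dreifache Geradensysteme in der Ebene, welche Dreiecksnetze bilden. \emph{Sitzungsberichte der Bayerischen Akademie der Wissenschaften}, 1924.

\bibitem[Maaz et~al.(2023)]{maaz2023}
M.~Maaz, R.~Qiao, Y.~Zhou, and R.~Zhang. On orderings of probability vectors and unsupervised performance estimation. arXiv:2306.10160, 2023.

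\bibitem[Qin and Rommeswinkel(2022)]{qin2022}
W.~Qin and H.~Rommeswinkel. Additive representations on a simplex. \emph{Journal of Mathematical Economics}, 2022.

\bibitem[Settles(2009)]{settles2009}
B.~Settles. Active learning literature survey. Computer Sciences Technical Report 1648, University of Wisconsin--Madison, 2009.

\bibitem[Whittaker and Watson(1927)]{whittaker1927}
E.~T. Whittaker and G.~N. Watson. \emph{A Course of Modern Analysis}. Cambridge University Press, fourth edition, 1927.

\end{thebibliography}

\end{document}
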